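# A Short Proof of Best of Both Worlds for Exploration by Optimization in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Ito and Takemura [2023b] that exploration by optimization is a best-of-both-worlds method for linear bandits. The method has regret $O(d\sqrt{T\log T})$ in adversarial environments and $O(d^2\log T/\Delta_{\min})$ in stochastic ones, where $d$ is the dimension, $T$ the horizon and $\Delta_{\min}$ the minimum gap. We recover the general theorem, its guarantee under corruption, and all three of its corollaries, with explicit constants. The proof rests on a bounded loss estimator built from two independent samples. It needs no optimal design, covariance comparison, self-concordance or restarts.

## 1 Introduction

In a linear bandit problem, a player repeatedly picks an action from a set $\mathcal A\subset\mathbb R^d$ and observes a loss whose mean is linear in that action. Regret of order $\sqrt T$ is attainable when the loss vector changes arbitrarily, and regret of order $\log T$ when it is fixed and the gaps are bounded away from zero. A *best-of-both-worlds* (BOBW) algorithm [Bubeck and Slivkins, 2012] nearly attains both rates without being told which case holds.

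Ito and Takemura [2023b], cited below as [IT], showed that *exploration by optimization* (EXO) is such an algorithm. Their Theorem 1 converts a bound on a one-round optimization problem, with parameters $\alpha$ and $\beta$, into regret bounds of order $\sqrt{\alpha dT\log T}$ and $\beta d\log T$. Their corollaries then supply $\alpha$ and $\beta$, and most of the work lies in this second step. They mix in a G-optimal design to keep the estimator small, control the stability term by a log-concave tail estimate, and compare two covariance matrices through an anti-concentration argument.

The contribution of this paper is a proof in which those steps are unnecessary. Draw two independent points $x,x'$ from the exponential weights, round them to actions $a,a'$, and play $a$. Build the estimator from the *direction* of $x-x'$. This has two consequences.

1. A direction is a unit vector, so the estimator is bounded. No exploration distribution has to be mixed in.
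2. The direction changes sign when the samples are exchanged, so the event $a=a'$ contributes nothing. The cost of a round is therefore controlled by $\Pr[a\ne a']$, which Markov's inequality bounds in terms of that round's regret.

Table 1 compares the tools of the known proofs for arbitrary compact action sets. Table 2 lists our parameters. The values of $\alpha$ and $\beta$ have the same orders as in [IT]. In the last three rows, the admissible learning rate $\eta_0$ improves from order $1/d$ to a constant, which reduces an additive regret term from $d^2\log T$ to $d\log T$.

**Table 1: Orders of regret and tools used**

| Reference | Adversarial | Stochastic | Tools |
|---|---|---|---|
| Ito and Takemura [2023a]; Dann et al. [2023, Thm. 3] | $d^{3/2}\sqrt{T\log T}$ | $d^3\log T/\Delta_{\min}$ | Self-concordant barriers, modified Dikin sampling |
| Dann et al. [2023, Cor. 7] | $d\sqrt{T\log T}$ | $d^2\log T/\Delta_{\min}$ | Log-determinant regularizer, lifting, restarts |
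| [IT] | $d\sqrt{T\log T}$ | $d^2\log T/\Delta_{\min}$ | Optimal design, covariance comparison, four facts on log-concavity (marginals, centroid, density, tails) |
| This work | $d\sqrt{T\log T}$ | $d^2\log T/\Delta_{\min}$ | Exchange of two samples, Prékopa's inequality |

**Table 2: Parameters for Theorem 1**

| | Setting | $\alpha$ | $\beta$ | $\eta_0$ |
|---|---|---|---|---|
| Corollary 1 | General | $16d$ | $32d/\Delta_{\min}$ | $1/(4\sqrt d)$ |
| Remark 2 | General | $24d$ | $48d/\Delta_{\min}$ | arbitrary |
| Corollary 2 | Multi-armed | $8$ | $16/\Delta_{\min}$ | $1/3$ |
| Corollary 3 | Hypercube | $16d$ | $32/\Delta_{\min}$ | $1/4$ |
| Corollary 3 | Multitask, $m$ tasks | $16m$ | $32/\Delta_{\min}$ | $1/4$ |

We also shorten the proof of the conversion theorem itself. It becomes a single potential inequality followed by a quadratic inequality, and the learning rate no longer depends on $\alpha$.

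## 2 Related work

EXO was introduced by Lattimore and Szepesvári [2020] and developed by Lattimore and György [2021]. From [IT] we take its combination with continuous exponential weights and the idea that rounding a log-concave distribution to $\mathcal A$ gives a good sampling distribution. Bounded estimators without forced exploration go back to SCRiBLe [Abernethy et al., 2008]. Its BOBW variants [Dann et al., 2023, Ito and Takemura, 2023a] reduce the variance near an action, but lose the powers of $d$ shown in Table 1. Auxiliary independent draws also appear in the estimator of Wei [2026], which retains an exploration distribution. To our knowledge, the estimator in Lemma 3 is new.

Other recent results concern different guarantees. Ito et al. [2024] obtain BOBW bounds depending on $\log|\mathcal A|$ for finite action sets. Zhao and Tan [2026] obtain finer instance-dependent leading terms through a longer analysis. Their adversarial bound for infinite action sets is $O(d\sqrt T\log T)$.

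Several steps below are borrowed. The learning rate and the telescoping of its squared inverse follow AdaHedge [de Rooij et al., 2014]. Comparison with a shrunken copy of the domain follows Blum and Kalai [1999]. The self-bounding technique is that of Wei and Luo [2018] and Zimmert and Seldin [2021], applied as in [IT]. The moment inequality behind Lemma 1 is classical [Barlow et al., 1963], and we reprove it. The matrix $\mathbf E[zz^\top/|z|]$ and the Cauchy–Schwarz step in Lemma 3 are modeled on the $L_1$ position of Lewis [1978], although we do not use his theorem.

## 3 Problem setting

Let $T\ge2$, and let $\mathcal A\subset\mathbb R^d$ be compact with at least two points. Put
$$\mathcal X=\operatorname{conv}(\mathcal A),\qquad U=\operatorname{span}(\mathcal X-\mathcal X),\qquad \mathcal L=\{\ell:|\langle\ell,a\rangle|\le1\text{ for all }a\in\mathcal A\}.$$
In round $t$ the environment picks $\ell_t\in\mathcal L$, possibly depending on the past. The player picks $a_t$ and observes $f_t\in[-1,1]$ with conditional mean $\langle\ell_t,a_t\rangle$. The regret is
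$$R_T(u)=\mathbf E\sum_{t=1}^T\langle\ell_t,a_t-u\rangle,\qquad R_T=\sup_{u\in\mathcal A}R_T(u).$$

**Regimes of environments.** The adversarial regime imposes nothing further. Given $\ell^*\in\mathcal L$ and $a^*\in\mathcal A$, write $\Delta(x)=\langle\ell^*,x-a^*\rangle$. The *self-bounding constraint* with level $C\ge0$ is
$$R_T(a^*)\ge\mathbf E\sum_{t=1}^T\Delta(a_t)-C.\tag{1}$$
It covers stochastic environments, where $\ell_t=\ell^*$ and $C=0$, as well as corrupted ones. Any bound involving $\Delta_{\min}=\inf_{a\in\mathcal A\setminus\{a^*\}}\Delta(a)$ presumes that this number is positive.

**Reduction to convex action set.** A *rounding* of $x\in\mathcal X$ is a random $a\in\mathcal A$ with mean $x$. We fix one rounding rule throughout. Since mean losses are linear, the player can play any point of $\mathcal X$ by rounding it.

## 4 Exploration by optimization

### 4.1 Algorithm framework

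Write $\mu(q)$ for the mean of a distribution $q$ on $\mathcal X$, and set
$$K_q(v)=\log\mathbf E_{x\sim q}\exp\langle v,\mu(q)-x\rangle.$$
Let $\mathcal M_\ell$ be the set of families $(M_a)_{a\in\mathcal X}$ of distributions on $[-1,1]$ with means $\langle\ell,a\rangle$. For a sampling distribution $p$ on $\mathcal X$ and an estimator $h:\mathcal X\times[-1,1]\to\mathbb R^d$, define
$$\begin{aligned}
\operatorname{bias}(\ell)&=\sup_{u\in\mathcal X,\,M\in\mathcal M_\ell}\mathbf E\langle\ell-h(a,f),\mu(q)-u\rangle,\\
\Lambda_{q,\eta}(p,h)&=\sup_{\ell\in\mathcal L,\,M\in\mathcal M_\ell}\Big\{\langle\ell,\mu(p)-\mu(q)\rangle+\operatorname{bias}(\ell)+\tfrac1\eta\mathbf E K_q(\eta h(a,f))\Big\},
\end{aligned}\tag{2}$$
where $a\sim p$ and $f\sim M_a$. Let $\Lambda^*_{q,\eta}=\inf_{p,h}\Lambda_{q,\eta}(p,h)$. This is the EXO objective of [IT]; Appendix A matches the notation.

The pair $(p,h)=(q,0)$ has value at most $2$. The bias is nonnegative, as the choice $u=\mu(q)$ shows, and $K_q\ge0$ by Jensen's inequality. Since $\mathcal L=-\mathcal L$, it follows that
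$$\Lambda^*_{q,\eta}\le2,\qquad\Lambda_{q,\eta}(p,h)\ge|\langle\ell,\mu(p)-\mu(q)\rangle|\quad(\ell\in\mathcal L).\tag{3}$$

The algorithm has one parameter $\eta_0>0$. Put $B=d\log T$, $S_1=2+B/\eta_0$ and $L_1=0$. Round $t$ proceeds as follows.

1. Set $\eta_t=B/S_t$. Let $q_t$ have density proportional to $\exp(-\eta_t\langle L_t,x\rangle)$ on $\mathcal X$, and write $\mu_t=\mu(q_t)$.
2. Choose $(p_t,h_t)$ minimizing $\Lambda_{q_t,\eta_t}$, and call its value $\lambda_t$.
3. Play $a_t\sim p_t$. Set $\hat\ell_t=h_t(a_t,f_t)$, $L_{t+1}=L_t+\hat\ell_t$ and $S_{t+1}=S_t+\lambda_t$.

### 4.2 Sufficient condition for best of both worlds

The following is Theorem 1 of [IT] with explicit constants. Proofs not given in this section are in Appendix B.

**Theorem 1.** *Let $\alpha,\beta,\eta_0>0$ satisfy*
$$\Lambda^*_{q_t,\eta}\le\eta\min\{\alpha,\ \beta\Delta(\mu_t)\}\qquad\text{for all }t\text{ and all }\eta\le\eta_0.\tag{4}$$
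*Then the algorithm has both of the following guarantees.*

*(i) In every environment,*
$$R_T\le2\sqrt{3\alpha dT\log T}+\frac{2d\log T}{\eta_0}+4.$$

*(ii) In every environment satisfying (1),*
$$R_T\le\Big(18\beta+\frac2{\eta_0}\Big)d\log T+2\sqrt{3C\beta d\log T}+4.$$

Part (i) uses only the bound by $\eta\alpha$. An absolute additive constant also occurs in [IT, Eq. (29)], and is suppressed in their $O$-notation.

**Remark 1.** As in [IT], exact minimization is unnecessary. The proof applies to any $p_t,h_t,\lambda_t$ determined by the past such that $\Lambda_{q_t,\eta_t}(p_t,h_t)\le\lambda_t\le\min\{2,\eta_t\alpha,\eta_t\beta\Delta(\mu_t)\}$.

### 4.3 Regret bounds for concrete examples

From now on, $q$ is a distribution on $\mathcal X$ with a log-concave density, as every $q_t$ is. Let $x,x'\sim q$ be independent, put $z=x-x'$, and define the seminorm
$$\|v\|_q=\mathbf E|\langle v,z\rangle|.$$
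This first moment already controls $K_q$.

**Lemma 1.** *Every $v$ satisfies $\mathbf E\langle v,z\rangle^2\le2\|v\|_q^2$. If $\|v\|_q^2\le1/2$, then $K_q(v)\le2\|v\|_q^2$.*

For a distribution $p$ on $\mathcal A$, let $p(a)$ be the mass of the point $a$, which may be zero. For independent $a,a'\sim p$, define
$$\kappa(p)=\Pr[a\ne a']=\mathbf E[1-p(a)].$$
If $a\ne a'$, at least one of them differs from $a^*$. Markov's inequality therefore gives
$$\kappa(p)\le\min\{1,\,2\Pr[a\ne a^*]\}\le\min\{1,\,2\Delta(\mu(p))/\Delta_{\min}\}.\tag{5}$$
To verify (4), it thus suffices to bound $\Lambda^*_{q,\eta}$ by a multiple of $\eta\kappa(p)$ for some $p$ with mean $\mu(q)$.

A *$c$-score* for $q$ is a distribution $p$ on $\mathcal A$ with $\mu(p)=\mu(q)$, together with a map $\sigma:\mathcal A\to\mathbb R^d$, such that for $a\sim p$,
$$\mathbf E\langle\sigma(a),u\rangle=0,\qquad\mathbf E[\langle\sigma(a),u\rangle\,a]=u\qquad(u\in U),\tag{6}$$
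$$\|\sigma(a)\|_q\le c\,(1-p(a))\quad\text{almost surely}.\tag{7}$$
The first identity in (6) is needed only for product sets.

**Lemma 2.** *Let $(p,\sigma)$ be a $c$-score for $q$, and let $h(a,f)=f\sigma(a)$. If $\eta\le1/(\sqrt2c)$, then $\Lambda_{q,\eta}(p,h)\le2c^2\eta\,\kappa(p)$.*

**General action set.** The main step is that a good score always exists.

**Lemma 3.** *Every such $q$ has a $\sqrt{8d}$-score.*

The construction is explicit. Take coordinates in which $\mathbf E[zz^\top]$ is the identity on $U$, and let $|\cdot|$ be the Euclidean norm. Let $a$ be a rounding of $x$, let $p$ be its law, and set
$$N=\mathbf E\frac{zz^\top}{|z|},\qquad w=2N^{-1}\frac z{|z|},\qquad\sigma(a)=\mathbf E[w\mid a],\tag{8}$$
where $N$ is inverted on $U$. Lemmas 2 and 3, together with (5), give the main result.

**Corollary 1.** *For any $\mathcal A$, condition (4) holds with $\alpha=16d$, $\beta=32d/\Delta_{\min}$ and $\eta_0=1/(4\sqrt d)$. Hence $R_T=O(d\sqrt{T\log T})$ in every environment, and under (1),*
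$$R_T=O\left(\frac{d^2\log T}{\Delta_{\min}}+\sqrt{\frac{Cd^2\log T}{\Delta_{\min}}}\right).$$

The term $2d\log T/\eta_0=8d^{3/2}\log T$ is absorbed in the second bound because $\Delta_{\min}\le2$. It is absorbed in the first when $T\ge d\log T$. For smaller $T$, we have $R_T\le2T\le2\sqrt{dT\log T}$ directly.

**Remark 2.** Corollary 1 of [IT] permits a constant $\eta_0$. The regret bounds above do not need this. For completeness, Appendix B.7 shows that (4) holds for every $\eta_0$, with $\alpha=24d$ and $\beta=48d/\Delta_{\min}$.

**Multi-armed bandits.** For $\mathcal A_d=\{e_1,\dots,e_d\}$, ordinary importance weighting is already a score.

**Lemma 4.** *If $\mathcal A=\mathcal A_d$, then $q$ has a $2$-score.*

Lemma 2 and (5) now give the following.

**Corollary 2.** *For $\mathcal A=\mathcal A_d$, condition (4) holds with $\alpha=8$, $\beta=16/\Delta_{\min}$ and $\eta_0=1/3$.*

**Product-space action sets.** If $\mathcal A=\mathcal A^{(1)}\times\dots\times\mathcal A^{(m)}$, then $\mathcal X$ is a product and the density of $q_t$ factorizes.

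**Lemma 5.** *Suppose that $q=q^{(1)}\otimes\dots\otimes q^{(m)}$ and that each factor has a $c$-score. If $\eta\le1/(\sqrt2c)$, then*
$$\Lambda^*_{q,\eta}\le2c^2\eta\min\{m,\ 2\Delta(\mu(q))/\Delta_{\min}\}.$$

We may take $c=\sqrt8$ for a factor $\mathcal A_{d_j}$ by Lemma 4, and for a factor $\{0,1\}$ by Lemma 3 in dimension one.

**Corollary 3.** *For $\mathcal A=\mathcal A_{d_1}\times\dots\times\mathcal A_{d_m}$, condition (4) holds with $\alpha=16m$, $\beta=32/\Delta_{\min}$ and $\eta_0=1/4$. The same holds for $\mathcal A=\{0,1\}^d$ with $m=d$.*

### 4.4 Computational complexity

By Remark 1, the minimization in step 2 can be skipped. One may use the pair from Lemma 2 with $\lambda_t=2c^2\eta_t\kappa(p_t)$, and use $h_t=0$ and $\lambda_t=2$ whenever that number exceeds $2$. This still requires $\kappa(p_t)$ and the expectations in (8). We have not analyzed their numerical approximation and make no claim about running time.

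## 5 Limitations and future work

Our argument has the same limitations as [IT]. The horizon must be known, the guarantees hold in expectation, and the gap-dependent bounds require a unique optimal action. Uniqueness enters only through (5) and its product version. It would be interesting to know whether a weighted form of $\kappa$ can handle several optimal actions, or give the finer instance dependence obtained by Zhao and Tan [2026].

## A Notes on notation and assumptions

Densities are taken with respect to Lebesgue measure on the affine hull of $\mathcal X$. The only fact about log-concavity that we quote is the following.

**Prékopa's inequality** [Prékopa, 1971]. *If a probability measure $P$ on a Euclidean space has a log-concave density, then for all convex sets $E,E'$ and all $\theta\in(0,1)$,*
$$P((1-\theta)E+\theta E')\ge P(E)^{1-\theta}P(E')^\theta.$$

The estimator $g$ of [IT] is $g(x;a,f)=\langle h(a,f),x\rangle$. Their stability term for a vector $v$ is $\sup_{q'}\{\langle v,\mu(q)-\mu(q')\rangle-D_{\mathrm{KL}}(q',q)\}$, which equals $K_q(v)$ by the Gibbs variational formula. Our bias is their Eq. (14). Their Eq. (6) has the signs of the two estimator terms interchanged, evidently by a misprint.

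As in [IT], the choices in step 2 are understood to be measurable and the expectations in (2) to exist. If the infimum is not attained, choose a pair of value at most $\min\{2,\Lambda^*_{q_t,\eta_t}+\eta_t/(3BT)\}$. This adds at most $1$ to the right side of (10) below, and hence at most $2$ to the regret bounds.

A measurable rounding rule exists by Carathéodory's theorem: take the lexicographically first representation of $x$ as a convex combination of $d+1$ actions.

## B Omitted proofs

### B.1 Proof of Theorem 1

Let $\bar S=\mathbf E S_{T+1}$. We show that $R_T\le2\bar S$ and then bound $\bar S$. By (3), $0\le\lambda_t\le2\le S_t$, so $\eta_{t+1}\le\eta_t\le\eta_0$. Note that $q_1$ is uniform on $\mathcal X$.

Fix $b\in\mathcal A$, put $u=(1-1/T)b+\mu_1/T$, and define
$$W_t=-\frac1{\eta_t}\log\mathbf E_{x\sim q_1}\exp(-\eta_t\langle L_t,x-u\rangle).$$
The set $(1-1/T)b+\mathcal X/T\subseteq\mathcal X$ has centroid $u$ and $q_1$-measure at least $T^{-d}$. By Jensen's inequality on this set, the expectation above is at least $T^{-d}$. Thus $W_t\le B/\eta_t=S_t$, and $W_1=0$.

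For bounded $Z$, the function $\eta\mapsto-\eta^{-1}\log\mathbf Ee^{-\eta Z}$ is nonincreasing, by the power mean inequality. Replacing $\eta_{t+1}$ by $\eta_t$ in $W_{t+1}$ therefore gives
$$W_{t+1}-W_t\ge-\frac1{\eta_t}\log\mathbf E_{x\sim q_t}e^{-\eta_t\langle\hat\ell_t,x-u\rangle}=\langle\hat\ell_t,\mu_t-u\rangle-\frac1{\eta_t}K_{q_t}(\eta_t\hat\ell_t).$$
By (2), the mean of the right side, given the past and the environment's choice in round $t$, is at least $\langle\ell_t,\mu(p_t)-u\rangle-\lambda_t$. Take expectations, which exist because $W_t\le S_1+2T$, and sum over $t$:
$$R_T(u)\le\mathbf E\Big[W_{T+1}+\sum_t\lambda_t\Big]\le2\bar S-S_1.$$
Since $R_T(b)\le R_T(u)+2$ and $S_1\ge2$, we obtain
$$R_T\le2\bar S.\tag{9}$$

Next, $S_{t+1}^2-S_t^2=\lambda_t(2S_t+\lambda_t)\le3S_t\lambda_t=3B\lambda_t/\eta_t$. Summing and using (4),
$$\bar S^2\le\mathbf ES_{T+1}^2\le S_1^2+3B\min\Big\{\alpha T,\ \beta\,\mathbf E\sum_t\Delta(\mu_t)\Big\}.\tag{10}$$
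Hence $\bar S\le S_1+\sqrt{3\alpha BT}$, and (9) gives (i).

For (ii), inequality (3) gives $\Delta(\mu_t)\le\Delta(\mu(p_t))+\lambda_t$. By (1) and (9),
$$\mathbf E\sum_t\Delta(\mu_t)\le R_T+C+\bar S\le3\bar S+C.$$
So (10) yields $\bar S^2\le9\beta B\bar S+S_1^2+3\beta BC$. It follows that $\bar S\le9\beta B+S_1+\sqrt{3\beta BC}$, and (9) gives (ii). ∎

### B.2 Proof of Lemma 1

If $v\perp U$, all the quantities vanish. Otherwise $\langle v,z\rangle$ is symmetric and has no atoms. For $r\ge0$ let
$$F(r)=\Pr[|\langle v,z\rangle|>r]=2\Pr[\langle v,z\rangle>r],$$
so that $F(0)=1$. The pair $(x,x')$ has a log-concave density. Prékopa's inequality for the half-spaces $\{\langle v,z\rangle>0\}$ and $\{\langle v,z\rangle>r\}$ gives $F(\theta r)\ge F(r)^\theta$. Multiplying the inequalities for $\theta$ and $1-\theta$ shows that
$$F(r+s)\le F(r)F(s)\qquad(r,s>0).$$
Let $m_k=\mathbf E|\langle v,z\rangle|^k$. For $k\ge1$, multiply by $kr^{k-1}$ and integrate over $r,s>0$:
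$$\frac{m_{k+1}}{k+1}=\int_0^\infty y^kF(y)\,dy\le m_km_1.$$
By induction, $m_k\le k!\,\|v\|_q^k$. The case $k=2$ is the first claim. If $\|v\|_q^2\le1/2$, Jensen's inequality in $x'$ and the symmetry of $z$ give
$$e^{K_q(v)}\le\mathbf Ee^{\langle v,x'-x\rangle}=\sum_{k\ge0}\frac{m_{2k}}{(2k)!}\le\frac1{1-\|v\|_q^2}\le1+2\|v\|_q^2.$$
Taking logarithms proves the second claim. ∎

### B.3 Proof of Lemma 2

The first term in (2) vanishes because $\mu(p)=\mu(q)$. For $u\in U$, identity (6) gives
$$\mathbf E\langle h(a,f),u\rangle=\mathbf E[\langle\sigma(a),u\rangle\langle\ell,a\rangle]=\langle\ell,u\rangle,$$
so the bias vanishes as well. By (7), $\|\eta h(a,f)\|_q^2\le\eta^2c^2(1-p(a))\le1/2$. Lemma 1 then bounds the last term of (2) by $2c^2\eta\,\mathbf E[1-p(a)]=2c^2\eta\,\kappa(p)$. ∎

### B.4 Proof of Lemma 3

Conditions (6) and (7) are preserved when actions are multiplied by an invertible matrix $G$ and $\sigma$ by $G^{-\top}$. We may therefore assume that $\mathbf E[zz^\top]$ is the identity on $U$. Then $\mathbf E|z|\le\sqrt d$. Also $z\ne0$ almost surely and $N$ is positive definite on $U$, so (8) is well defined.

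*The vector $w$ is bounded.* Fix a unit vector $e\in U$ and let $v=N^{-1}e$. Lemma 1 gives $|v|^2=\mathbf E\langle v,z\rangle^2\le2\|v\|_q^2$. By Cauchy–Schwarz,
$$\|v\|_q^2\le\mathbf E|z|\cdot\mathbf E\frac{\langle v,z\rangle^2}{|z|}\le\sqrt d\,\langle v,Nv\rangle=\sqrt d\,\langle v,e\rangle\le\sqrt d\,|v|\le\sqrt{2d}\,\|v\|_q.$$
Thus $\|v\|_q\le\sqrt{2d}$, and every value of $w$ satisfies $\|w\|_q\le\sqrt{8d}$.

*Exchanging the samples.* Let $(x,a)$ and $(x',a')$ be independent, each consisting of a point drawn from $q$ and its rounding. The law $p$ of $a$ has mean $\mu(q)$. Exchanging the two pairs preserves their joint law and sends $w$ to $-w$. Hence $\mathbf Ew=0$. Since $\mathbf E[a\mid x,x']=x$, we also have, for $u\in U$,
$$\mathbf E[\langle w,u\rangle a]=\mathbf E[\langle w,u\rangle x]=\tfrac12\mathbf E[\langle w,u\rangle z]=NN^{-1}u=u.$$
This proves (6) for $\sigma(a)=\mathbf E[w\mid a]$.

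For any bounded measurable $\varphi$, the exchange leaves $\varphi(a)\mathbf 1\{a=a'\}$ unchanged. Thus $\mathbf E[w\varphi(a)\mathbf 1\{a=a'\}]=0$, which means that
$$\sigma(a)=\mathbf E[w\mathbf 1\{a\ne a'\}\mid a].$$
Therefore $\|\sigma(a)\|_q\le\sqrt{8d}\,\Pr[a'\ne a\mid a]=\sqrt{8d}\,(1-p(a))$, which is (7). ∎

### B.5 Proof of Lemma 4

Let $\pi_i>0$ be the $i$th coordinate of $\mu(q)$. Take $p(e_i)=\pi_i$ and $\sigma(e_i)=e_i/\pi_i$. The identities (6) read $\sum_iu_i=0$ and $\sum_iu_ie_i=u$, and both hold on $U$. Since $x_i,x_i'\in[0,1]$,
$$\|e_i\|_q=\mathbf E|x_i-x_i'|\le\mathbf E[x_i(1-x_i')+x_i'(1-x_i)]=2\pi_i(1-\pi_i).$$
Dividing by $\pi_i$ gives (7) with $c=2$. ∎

### B.6 Proof of Lemma 5

Let $p=\bigotimes_jp^{(j)}$, $\sigma(a)=(\sigma^{(j)}(a^{(j)}))_j$ and $h(a,f)=f\sigma(a)$. The cross terms in $\mathbf E[\langle\sigma(a),u\rangle a]$ vanish by independence and the first identity in (6). Hence $(p,\sigma)$ satisfies (6), and the bias is zero. Also $\mu(p)=\mu(q)$ and $K_q(v)=\sum_jK_{q^{(j)}}(v^{(j)})$. Bounding each summand as in Lemma 2 gives
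$$\Lambda_{q,\eta}(p,h)\le2c^2\eta\sum_j\kappa(p^{(j)}).$$

Let $D(a)$ count the blocks in which $a$ differs from $a^*$. As in (5), $\sum_j\kappa(p^{(j)})\le\min\{m,2\mathbf ED(a)\}$. By linearity, $\Delta(a)$ is the sum of the gaps of the $D(a)$ actions obtained from $a^*$ by changing just one of these blocks to its value in $a$. So $\Delta(a)\ge\Delta_{\min}D(a)$, and $\mathbf ED(a)\le\Delta(\mu(q))/\Delta_{\min}$. ∎

### B.7 Proof of the claim in Remark 2

Take the score $(p,\sigma)$ of Lemma 3, and write $\tau(a)=1-p(a)$, $\kappa=\mathbf E_p\tau$ and $k=4\sqrt d\,\eta$. By (5), it suffices to show $\Lambda^*_{q,\eta}\le24d\eta\kappa$. Lemma 2 covers $k\le1$. If $k\kappa\ge1$, then (3) gives $\Lambda^*_{q,\eta}\le2k\kappa\le8d\eta\kappa$.

In the remaining case, reweight $p$ by the positive density $\omega=1-k\kappa+k\tau$, and use $h=f\sigma/\omega$. The bias is still zero. The first term of (2) equals $k\,\mathbf E_p[\tau(a)\langle\ell,a-\mu(q)\rangle]$, which is at most $2k\kappa\le8d\eta\kappa$. Since $\omega\ge k\tau$, we have $\|\eta h\|_q\le\eta\sqrt{8d}/k=1/\sqrt2$. As $\omega\ge\tau$, Lemma 1 bounds the last term of (2) by $16d\eta\,\mathbf E_p[\tau^2/\omega]\le16d\eta\kappa$. Adding the two bounds proves the claim. ∎
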